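# The Price of Partial Coverage in Offline Multitask Pretraining for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation pretrained on offline data from many tasks is known to speed up exploration in a new low-rank MDP, provided the data reach every state. Offline reinforcement learning (RL) usually assumes only that the data cover one good policy. We determine what pretraining is worth under this partial coverage.

Let $H$ be the horizon, $d$ the rank, and $1/\omega$ a lower bound on the behavior policies' action probabilities. For every $J\le H$, about $\omega^{H/J}(dH)^{O(J)}$ episodes per source task let a new algorithm, SPLICE, solve the target task in $(dH)^{O(J)}$ online episodes, whatever the size of the representation class. A lower bound for all learners matches this trade-off up to constants in the exponents when $H$ is polynomial in $d$. The balanced cost of transfer is $\exp(\tilde\Theta(\sqrt H))$ for downstream online RL and $\exp(\tilde\Theta(H))$ for downstream reward-free RL.

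## 1 Introduction

A common recipe in robotics is to train an encoder on logs from many tasks and then run RL on a new task with the encoder frozen. The logs are typically noisy demonstrations. They stay close to competent behavior, while an exploring agent does not.

Ishfaq et al. (2024) analyze this recipe for low-rank MDPs with a shared feature map. The two halves of their theory use different assumptions. Their upstream theorem needs only *partial coverage*: the data cover a comparator policy, and every action has probability at least $1/\omega$. Their downstream theorems need every behavior policy to reach every state, and pointwise model error to be controlled by average error. This leaves open whether data that are good enough for offline RL also yield a representation that is good enough for exploration.

**Our contributions.** We answer this question with matching upper and lower bounds. Let $\ell=\log(|\Phi||\Psi|)$ be the complexity of the model class. The purpose of pretraining is to remove $\ell$ from the cost of the target task.

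- **Exploration with locally accurate features (Theorem 4.1).** Cut the horizon into $J$ segments. Suppose the features are accurate only on trajectories that follow an unknown comparator until the start of the current segment. Then $(dH)^{O(J)}$ episodes suffice at fixed accuracy. In particular, accuracy within $H/10$ steps of the optimal policy already gives polynomial sample complexity.

- **The exchange rate between source and target data (Corollary 4.4).** With $M$ source episodes, the optimal number $N^*$ of target episodes satisfies
$$\log(d+N^*)\asymp\log d+\min\Big\{\log \ell,\ \frac{H\log d\,\log\omega}{\log M}\Big\}$$
in the regime stated there. So in the worst case, polynomially many source episodes do not remove the dependence on $\ell$, but subexponentially many do.

- **Reward-free transfer is much harder (Theorem 4.5).** It costs $\exp(\tilde\Theta(H))$, against $\exp(\tilde\Theta(\sqrt H))$ when the reward is known during exploration.

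All results concern sample complexity. SPLICE is not computationally efficient.

## 2 Preliminary

**Episodic MDP.** An MDP has states $\mathcal S$, $K\ge2$ actions, horizon $H$, a fixed initial state $s_1$, kernels $P_h$, and rewards $r_h\in[0,1]$. Policies are Markov and may be randomized. We write $V_h^\pi$ for the value function, $V^\pi=V_1^\pi(s_1)$, and $\nu_h^\pi$ for the law of $s_h$. At step $h$, $f(s,\pi)$ means $\sum_a\pi_h(a|s)f(s,a)$.

The symbol $\mathbb E_\nu$ integrates a state against $\nu$, and $\mathbb E_{\nu,\pi}$ then continues with $\pi$. Both extend linearly to signed measures. The total mass of $|\nu|$ is $\|\nu\|_1$. The letter $c$ denotes a sufficiently large absolute constant.

**Definition 2.1 (Low-rank MDP; Agarwal et al., 2020b).** The MDP has rank $d$ if $P_h(\cdot|s,a)=\langle\phi_h^*(s,a),\mu_h^*(\cdot)\rangle$ with values in $\mathbb R^d$, where $\|\phi_h^*\|_2\le1$ and $\|\int g\,d\mu_h^*\|_2\le\sqrt d$ for all $g:\mathcal S\to[0,1]$.

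### 2.1 Offline Multitask Pretraining with Downstream Learning

A task is a rank-$d$ MDP together with a behavior policy $\pi^b$.

**Assumption 2.2.** The $T$ source tasks and the target task are drawn independently from one unknown distribution. All tasks share $\phi^*$, and $\pi_h^b(a|s)\ge1/\omega$. The learner knows finite classes $\Phi\ni\phi_h^*$ and $\Psi\ni\mu_h^*$. Their members obey the norm bounds above, and every pair defines a transition kernel.

**Upstream**, the learner receives $n$ behavior episodes from each source task, $M=nT$ in total. **Downstream**, it interacts with the target for $N$ episodes. It has no access to the target's behavior policy, which serves only to define the comparators. In the online setting the target reward is known. In the reward-free setting it is revealed after the interaction.

**Definition 2.3 (Relative condition number).** $C^*(\pi^\circ)$ is the least $C\ge1$ such that $\mathbb E_{\pi^\circ}[\phi_h^*\phi_h^{*\top}]\preceq C\,\mathbb E_{\pi^b}[\phi_h^*\phi_h^{*\top}]$ for all $h$.

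The goal is to compete with every target policy $\pi^\circ$ that has $C^*(\pi^\circ)\le C^*$.

## 3 Upstream Representation Learning under Partial Coverage

### 3.1 Algorithm Design

We keep the pooled maximum likelihood step of MORL (Ishfaq et al., 2024). For each $h$,
$$(\hat\phi_h,\hat\mu_h^{(1)},\dots,\hat\mu_h^{(T)})\in\arg\max_{\phi\in\Phi,\ \mu^{(t)}\in\Psi}\ \sum_{t,i}\log\big\langle\phi(s_h^{(i,t)},a_h^{(i,t)}),\mu^{(t)}(s_{h+1}^{(i,t)})\big\rangle .$$
Only $\hat\phi$ is passed downstream.

### 3.2 Theoretical Result on Upstream Task

Given $\hat\mu_h\in\Psi$, define the error in the target task by
$$f_h(s,a)=\|P_h(\cdot|s,a)-\langle\hat\phi_h(s,a),\hat\mu_h(\cdot)\rangle\|_1 .$$
Partition $[H]$ into consecutive segments $I_1,\dots,I_J$, and let $h_k$ be the first step of $I_k$.

**Definition 3.1 (Local error).** For a comparator $\pi^\circ$ with state laws $\nu_h^\circ$, let
$$\zeta(\pi^\circ)=\max_{k\le J}\ \max_{h\in I_k}\ \sup_\pi\ \mathbb E_{\nu^\circ_{h_k},\pi}\,f_h(s_h,a_h).$$

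For $J=1$ this is the average misspecification under the worst policy. For $J>1$ it does not constrain trajectories that left the comparator in an earlier segment.

**Theorem 3.2.** Let $\xi,\delta\in(0,1/2)$, and suppose
$$T\ge \frac{cH}{\delta}\log\frac{H|\Phi|}{\delta},\qquad n\ge \frac{cH\log(2n|\Psi|)}{\delta\xi^2}.$$
With probability at least $1-\delta$ over the source data and the target task, there are $\hat\mu_h\in\Psi$ such that
$$\zeta(\pi^\circ)\le\xi\sqrt{C^*(\pi^\circ)\,\omega^L}$$
for every $\pi^\circ$ and every partition into segments of length at most $L$.

The proof is in Appendix A.

## 4 Downstream RL: Online and Reward-Free Exploration

### 4.1 Algorithm Design

The learner can trust $\hat\phi$ for one segment after starting from $\nu^\circ_{h_k}$, but it can neither sample this law nor recognize it. SPLICE therefore maintains a family of *signed* combinations of laws that it can sample, one of which is close to $\nu^\circ_{h_k}$. It explores the next segment from all of them at once.

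For $\epsilon\in(0,1/2)$, let $m$ be the least positive integer with
$$m>4d^2H\log_2\big(1+\Gamma^{6J+10}\epsilon^{-2}\big),\qquad\text{where }\Gamma=240\,dH\sqrt m. \tag{1}$$
Then $m=O(d^2HJ\log(dH/\epsilon))$ and $\Gamma=O(d^2H^2\sqrt{\log(dH/\epsilon)})$. Set $B=2\sqrt d$ and $\eta_k=\epsilon\,\Gamma^{k-J-3}$.

The algorithm builds a set $\Pi_k$ of policies on each segment $I_k$. A *splice* $\rho\in\Pi_1\times\dots\times\Pi_k$ runs its components in turn. Put $\mathcal K_1=\{\delta_{s_1}\}$, and for $h\in I_k$ put
$$\mathcal K_{h+1}=\Big\{\sum_{\rho\in\Pi_1\times\dots\times\Pi_k}\alpha_\rho\,\nu_{h+1}^\rho:\ \|\alpha\|_1\le\Gamma^k\Big\}.$$
These measures are represented by their coefficients.

For $w=(w_h)_{h\in I_k}$ with $\|w_h\|_2\le B$, let $Q_h^w=\langle\hat\phi_h,w_h\rangle$ and $V_h^w=\max_aQ_h^w$, with $V^w=0$ after the segment ends. Let $\pi_w$ be the greedy policy. For a signed measure $\nu$ at step $h_k$, define
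$$\mathcal E_h(\nu,\pi,w)=\mathbb E_{\nu,\pi}\big[Q_h^w(s_h,a_h)-V_{h+1}^w(s_{h+1})\big].$$
Finally, a *softmax policy* has $\pi_h(a|s)\propto\exp\langle\bar\phi_h(s,a),\vartheta_h\rangle$, where $\bar\phi_h=(\hat\phi_h,r_h)$ and $\|\vartheta_h\|_2\le(\log K)/\eta_{J+1}$.

**Algorithm 1 (SPLICE).** Every expectation below is replaced by the Monte Carlo estimate of Lemma B.1.

*Spanning phase.* For $k=1,\dots,J$, set $t_k=4B\eta_k$ and initialize $\Pi_k$ with one arbitrary policy. While some $\nu\in\mathcal K_{h_k}$ and some $w$ satisfy
$$\max_{\pi\in\Pi_k,\ h\in I_k}|\mathcal E_h(\nu,\pi,w)|\le t_k\qquad\text{and}\qquad\mathbb E_\nu V^w_{h_k}\ge4H\sqrt m\,t_k, \tag{2}$$
add $\pi_w$ to $\Pi_k$.

*Selection phase.* Set $t=5H\sqrt d\,\eta_{J+1}$. For $j=1,\dots,m$, maximize $\sum_h\mathbb E_{\nu_h}r_h(s,\pi)$ over softmax policies $\pi$, measures $\nu_h\in\mathcal K_h$, and vectors $w_h^i$ of norm at most $H\sqrt d$. The constraints are, for all $i,l<j$ and $h<H$,
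$$\Big|\mathbb E_{\nu_h}\big[\big(P_hV_{h+1}^{\pi^i}-\langle\hat\phi_h,w_h^i\rangle\big)(s,\pi^l)\big]\Big|\le t, \tag{3}$$
$$\Big|\mathbb E_{\nu_h}\langle\hat\phi_h(s,\pi),w_h^i\rangle-\mathbb E_{\nu_{h+1}}V_{h+1}^{\pi^i}\Big|\le t. \tag{4}$$
Call the maximizing policy $\pi^j$. Output the $\pi^j$ with the largest estimated return.

If some $\Pi_k$ exceeds size $m$, or a program is infeasible, stop and output any policy.

### 4.2 Downstream Online RL

**Theorem 4.1.** Let $\epsilon,\delta\in(0,1/2)$. In any rank-$d$ target MDP, SPLICE uses
$$N\le\Gamma^{O(J)}\,\epsilon^{-2}\log\big(\log(2K)/\delta\big)$$
episodes. With probability at least $1-\delta$, its output satisfies $V^{\hat\pi}\ge V^{\pi^\circ}-\epsilon$ for every $\pi^\circ$ with $\zeta(\pi^\circ)\le\epsilon\,\Gamma^{-J-2}$.

**Proof outline.** The true MDP has low rank, so every test in the algorithm is bilinear in dimension $2d^2$, even where $\hat\phi$ is wrong. This bounds the number of rounds. Accuracy of $\hat\phi$ is used only at the one signed measure that is close to the comparator's law. There it shows that $\Pi_k$ spans the comparator's next segment. Each segment multiplies the coefficients and the error by $\Gamma$. The selection phase then converts the signed representation into an executable policy. Details are in Appendices B and C.

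Combining Theorems 3.2 and 4.1 gives the end-to-end guarantee.

**Corollary 4.2.** For every $J\in[H]$, suppose
$$T=\tilde\Theta\Big(\frac{H\log(2|\Phi|)}\delta\Big),\qquad n=\tilde\Theta\Big(\frac{HC^*\,\omega^{\lceil H/J\rceil}\,\Gamma^{2J+4}\log(2|\Psi|)}{\delta\epsilon^2}\Big).$$
Then $\tilde O(\Gamma^{O(J)}\epsilon^{-2})$ target episodes suffice to compete within $\epsilon$, with probability at least $1-2\delta$, against all policies with $C^*(\pi^\circ)\le C^*$.

The next theorem applies to every learner, including those that keep the source data or fine-tune the representation.

**Theorem 4.3.** Let $d=2K+1$ and $\omega\ge2KH$. Let $J,L\ge1$ satisfy $JL<H$, and suppose
$$M\le\frac{\omega^L}{10KH},\qquad N+1\le\frac{K^J}{10}.$$
There are classes with
$$\log(|\Phi||\Psi|)=O\big((N+1)\log(HK(M+N+1))\big) \tag{5}$$
on which every learner fails for some task distribution. In that distribution every task has an optimal policy with value $1$ and $C^*\le2$, yet $\mathbb EV^{\hat\pi}\le0.3$.

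The construction also admits a known feature map with $\zeta=0$ on $J$ segments. So the $d^{\Omega(J)}$ cost in Theorem 4.1 is necessary even when the local error vanishes.

**Corollary 4.4 (Exchange rate).** Let $d=2K+1$, $\omega\ge2KH$, $\ell\ge2$ and $M\ge(\ell\omega)^c$. Suppose $H$ and $\log\omega$ are bounded by a fixed polynomial in $d$. Let $N^*$ be the minimax number of target episodes needed to find a $0.1$-optimal policy with probability $0.9$, given at most $M$ source episodes. The worst case is over classes with $\log(|\Phi||\Psi|)\le\ell$ and task distributions in which an optimal policy has $C^*\le2$. Then
$$\log(d+N^*)\asymp\log d+\min\Big\{\log\ell,\ \frac{H\log d\,\log\omega}{\log M}\Big\}.$$

**The balanced cost.** Choosing $J\approx\sqrt{H\log\omega/\log\Gamma}$ in Corollary 4.2 makes both exponential factors $\exp(O(\sqrt{H\log\Gamma\log\omega}))$, up to a polynomial in $\Gamma$ and $\omega$.

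Conversely, Theorem 4.3 with $L=\lceil\log_\omega(10KHM)\rceil$ forces
$$\log(K(N+1))\,\log(\omega M)\gtrsim H\log K\log\omega$$
on its hard classes. Suppose a learner uses $N\le G$ and $M\le G\,\ell^{O(1)}$ on all classes. By (5), $M$ is then polynomial in $G$, $H$ and $K$ on the hard classes. Hence $\log(\omega G)\gtrsim\sqrt{H\log d\log\omega}$.

### 4.3 Downstream Reward-Free RL

**Theorem 4.5.**

(a) Let $d=2K+1$, $\omega\ge2KH$ and $1\le L\le H-2$. Suppose
$$M\le\frac{\omega^L}{10KH},\qquad N+1\le\frac{K^{H-L-1}}{10}.$$
There are classes satisfying (5) on which every reward-free learner has expected suboptimality at least $0.2$, for some task distribution whose optimal policies have $C^*\le2$.

(b) Conversely, $K^{O(H)}\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$ reward-free episodes suffice to compete within $\epsilon$, with probability at least $1-\delta$, against any $\pi^\circ$ that has $\zeta(\pi^\circ)\le\epsilon/(8H^2\sqrt d)$ for the partition into single steps.

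By Theorem 3.2, the condition in (b) needs only polynomially many source episodes. Taking $L\approx H/2$ in (a) shows that one of the two budgets must be exponential in $H$.

| Source coverage | Downstream | Cost of removing $\ell$ from the target task |
|---|---|---|
| Every state, with pointwise error control (Ishfaq et al., 2024) | online or reward-free | polynomial |
| Partial (this work) | online | $\exp(\tilde\Theta(\sqrt H))$ |
| Partial (this work) | reward-free | $\exp(\tilde\Theta(H))$ |

*Table 1: The cost is the larger of $N$ and $M/\mathrm{poly}(\ell)$.*

## 5 Related Work

**Representation transfer in low-rank MDPs.** Cheng et al. (2022) use online access to the sources and reachability of every state. Agarwal et al. (2023) use either generative access or observational reachability. Their lower bound shows that online source access can fail under a pointwise linear span assumption. Ours holds when the target is drawn like the sources, and it comes with a matching algorithm. Bose et al. (2024) weaken source coverage, but their target task is offline and supplies its own covering data.

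**Misspecified features.** Jin et al. (2020) allow a uniformly small model error. Agarwal et al. (2023) and Li and Yang (2023) allow an error that is small on average under every policy, which corresponds to $J=1$. PC-PG (Agarwal et al., 2020a) measures error along a comparator, but assumes that the best fits on its own exploration data transfer there. We assume nothing about such fits.

**Sources of techniques.** The loop (2) adapts zero-reward elimination (Jiang et al., 2017; Chen et al., 2022) to an unknown signed starting measure. Lemma B.2 is the potential argument of Du et al. (2021). Policy spanners appear in Mhammedi et al. (2023), and policies switched in mid-episode appear in Kwon et al. (2024). Paying a factor per cut for a signed decomposition resembles circuit cutting (Peng et al., 2020). Constraint (4) is a flow constraint as in Uehara et al. (2020), and Lemma B.4 is maximum-entropy feature matching (Ziebart et al., 2008).

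The lower bounds build on combination locks with hidden latent states (Dann et al., 2021; Krishnamurthy et al., 2025). Hidden action sequences also drive the reward-free lower bound of Barnea et al. (2026).

**Comparison to Ishfaq et al. (2024).** We use their estimator and their upstream coverage conditions. We drop the reachability, compactness and pointwise-error parts of their Assumption 4.1, and replace its linear combination condition by a common task distribution, as in Baxter (2000). This replacement is not the source of the hardness: our lower bounds also hold when the target is a uniformly chosen source task. Their online result allows an unknown linear reward, whereas ours takes the reward as known.

## 6 Conclusion

Under partial coverage, pretraining makes a representation reliable for about $L=\log_\omega M$ steps away from good behavior. The worst-case cost of exploration is then exponential in $H/L$ when the reward is known, and in $H-L$ when it is not, unless the representation is learned again. Sharp constants in these exponents and an oracle-efficient version of SPLICE remain open.

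## A Proof for Upstream Representation Learning

**Proof of Theorem 3.2.** For a task $\tau$, let
$$e_{\tau,h}(\phi)=\min_{\mu\in\Psi}\mathbb E_{\pi^b}\|P_h(\cdot|s_h,a_h)-\langle\phi(s_h,a_h),\mu\rangle\|_1^2 .$$
Lemma F.3 of Ishfaq et al. (2024) bounds the mean squared total variation errors of the fitted kernels under the behavior policies, summed over the source tasks. It gives, with probability at least $1-\delta/3$ and for all $h$,
$$\sum_{t=1}^Te_{\tau_t,h}(\hat\phi_h)=O\Big(\frac{\log(|\Phi||\Psi|^TnH/\delta)}n\Big).$$
By Markov's inequality and the choice of $n$, at most a fraction $\delta/(6H)$ of the sources have $e_{\tau,h}(\hat\phi_h)>\xi^2$.

Fix $(\phi,h)$ with $\Pr_\tau[e_{\tau,h}(\phi)>\xi^2]>\delta/(3H)$. By the Chernoff bound, the corresponding fraction of sources is at most $\delta/(6H)$ with probability at most $e^{-T\delta/(24H)}$. A union bound over $(\phi,h)$ shows that, outside a further event of probability $\delta/3$, no $(\hat\phi_h,h)$ is such a pair. A last union bound over $h$ in the target gives $\hat\mu_h\in\Psi$ with $\mathbb E_{\pi^b}f_h^2\le\xi^2$ for all $h$. The total failure probability is at most $\delta$.

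We now apply the one-step-back argument of Uehara et al. (2022). Fix $k\ge2$, $h\in I_k$ and $\pi$. Let $u(s,a)$ be the mean of $f_h(s_h,a_h)$ when $(s,a)$ is played at step $h_k-1$ and $\pi$ is followed afterwards. This function is linear in $\phi^*_{h_k-1}$, so
$$(\mathbb E_{\pi^\circ}u)^2\le\mathbb E_{\pi^\circ}u^2\le C^*(\pi^\circ)\,\mathbb E_{\pi^b}u^2\le C^*(\pi^\circ)\,\omega^L\,\mathbb E_{\pi^b}f_h^2 .$$
The last step uses Jensen's inequality and changes at most $L$ actions from $\pi$ to $\pi^b$. For $k=1$ that step alone suffices. ∎

## B Proof for Downstream Online RL

### B.1 Supporting Lemmas

Fix a comparator with $\zeta=\zeta(\pi^\circ)\le\eta_1$. Splitting $g$ into positive and negative parts gives $\|\int g\,d\mu\|_2\le B$ for all $|g|\le1$ and $\mu\in\Psi$.

Put $\mu_0^*=e_1\delta_{s_1}$. Every $\nu\in\mathcal K_h$ equals $\langle v(\nu),\mu_{h-1}^*\rangle$, where $v(\nu)=\sum_\rho\alpha_\rho\mathbb E_\rho\phi_{h-1}^*$ for $h>1$ and $v(\nu)=e_1$ for $h=1$. Thus $\|v(\nu)\|_2\le\Gamma^J$.

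For $F:\mathcal S\to[-1,1]^{2d}$, the matrix $X(F)=\int\mu_{h-1}^*(ds)F(s)^\top$ has Frobenius norm at most $B\sqrt{2d}\le3d$, and
$$\mathbb E_\nu\langle F,y\rangle=\langle X(F),\,v(\nu)y^\top\rangle. \tag{6}$$

**Lemma B.1 (Estimation).** With the number of episodes in Theorem 4.1, the following holds with probability at least $1-\delta$. Every expression in (2)–(4), every objective, and every $V^{\pi^j}$ is estimated within $\eta_1$, uniformly over its variables.

We work on this event, which does not depend on the comparator.

**Lemma B.2 (A predictable round).** Consider at most $2H$ sequences $X^1,\dots,X^m$ in dimension at most $2d^2$, with norms at most $R=\Gamma^{J+1}$. There is a round $j$ such that, for each sequence, each $t'\ge\eta_1$ and each $\|Y\|\le R$,
$$\max_{i<j}|\langle X^i,Y\rangle|\le t'\quad\Longrightarrow\quad|\langle X^j,Y\rangle|\le\sqrt m\,t' .$$

**Lemma B.3 (Spanning).** The spanning phase ends with $|\Pi_k|\le m$ for all $k$. For each $h\in I_k$, some $\nu\in\mathcal K_{h+1}$ has $\|\nu-\nu_{h+1}^\circ\|_1\le\eta_{k+1}$.

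**Lemma B.4 (Feature matching).** For every $\eta>0$ there is a policy $\tilde\pi$ of softmax form, with $\|\vartheta_h\|_2\le(\log K)/\eta$, such that for all $h$,
$$\big\|\mathbb E_{\nu_h^\circ}[\bar\phi_h(s,\tilde\pi)-\bar\phi_h(s,\pi^\circ)]\big\|_2\le\eta .$$

### B.2 Proof of Theorem 4.1

Write $\eta=\eta_{J+1}=\epsilon/\Gamma^2$.

*Every program has a good feasible point.* Take $\tilde\pi$ from Lemma B.4, take $\nu_h\in\mathcal K_h$ within $\eta$ of $\nu_h^\circ$, and let $w_h^i=\int V_{h+1}^{\pi^i}d\hat\mu_h$. Then $\|w_h^i\|_2\le H\sqrt d$ and
$$|P_hV_{h+1}^{\pi^i}-\langle\hat\phi_h,w_h^i\rangle|\le Hf_h .$$
The left side of (3) is at most $H\zeta$ under $\nu_h^\circ$. Passing to $\nu_h$ adds at most $2H\sqrt d\,\eta$, and estimation adds at most $\eta$.

In (4), we transform the first term into the second in four steps.

1. Replace $\nu_h$ by $\nu_h^\circ$, at cost $H\sqrt d\,\eta$.
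2. Replace $\tilde\pi$ by $\pi^\circ$, at cost $H\sqrt d\,\eta$.
3. Replace the linear prediction by $\mathbb E_{\nu_{h+1}^\circ}V_{h+1}^{\pi^i}$, at cost $H\zeta$.
4. Replace $\nu_{h+1}^\circ$ by $\nu_{h+1}$, at cost $H\eta$.

Estimation again adds at most $\eta$, so both constraints hold with $t=5H\sqrt d\,\eta$. The estimated objective at this point is at least $V^{\pi^\circ}-(2H+1)\eta$. Hence the maximizer in each round has true objective at least $V^{\pi^\circ}-(2H+2)\eta$.

*In some round the objective is close to the true value.* Let
$$\theta_h^i=\int V_{h+1}^{\pi^i}d\mu_h^*,\qquad F_h^l(s)=(\phi_h^*,\hat\phi_h)(s,\pi^l).$$
Apply Lemma B.2 to the sequences $(X(F_h^l))_l$ and $(\theta_h^i)_i$ for $h<H$. Let $j$ be the resulting round, and now let $\nu_h,w_h^i$ denote its maximizer. The true versions of (3) and (4) hold with tolerance $2t$.

By (6), the expression in (3) is $\langle X(F_h^l),v(\nu_h)y^\top\rangle$ with $y=(\theta_h^i,-w_h^i)$, and the second factor has norm at most $R$. For each $i<j$, its absolute value at $l=j$ is therefore at most $2\sqrt m\,t$. Adding (4), the quantity
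$$D_h^i=\mathbb E_{\nu_h}\big[(P_hV_{h+1}^{\pi^i})(s,\pi^j)\big]-\mathbb E_{\nu_{h+1}}V_{h+1}^{\pi^i}$$
satisfies $|D_h^i|\le4\sqrt m\,t$ for all $i<j$. Moreover,
$$D_h^i=\big\langle\theta_h^i,\ \mathbb E_{\nu_h}\phi_h^*(s,\pi^j)-v(\nu_{h+1})\big\rangle,$$
and the second factor has norm at most $2\Gamma^J\le R$. The choice of $j$ now gives $|D_h^j|\le4mt$.

Integrate the Bellman equation of $\pi^j$ against $\nu_h$ and sum over $h$. Since $\nu_1=\delta_{s_1}$,
$$V^{\pi^j}=\sum_h\mathbb E_{\nu_h}r_h(s,\pi^j)+\sum_{h<H}D_h^j\ \ge\ V^{\pi^\circ}-24H^2\sqrt d\,m\,\eta .$$
The final selection loses at most $2\eta$, and $26H^2\sqrt d\,m\,\eta\le\Gamma^2\eta=\epsilon$. ∎

## C Proof of Supporting Lemmas in Appendix B

### C.1 Proof of Lemma B.1

Each expression is a linear combination of expectations under executable policies, with coefficients of total absolute value $O(H\Gamma^J)$.

In the spanning phase these policies are splices. In the selection phase they also include a splice run until step $h$, followed by $\pi^l$ for one step and $\pi^i$ afterwards. Observed returns estimate the terms involving $V^{\pi^i}$. Terms involving a variable softmax policy are computed from the sampled states. There are $O(Hm^{J+2})$ executable policies in total.

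Each integrand is bounded by $4H\sqrt d$. It is $O(H\sqrt d)$-Lipschitz in at most $2d+1$ parameters, which lie in a ball of radius $\Gamma^{O(1)}\epsilon^{-1}\log(2K)$.

Run each policy on fresh episodes as soon as it is determined. Hoeffding's inequality on a net of the parameter ball gives uniform accuracy $\eta_1/(cH\Gamma^J)$ from
$$\Gamma^{O(J)}\epsilon^{-2}\log(\log(2K)/\delta)$$
episodes, including the union bound over policies. Here we use $\log(1/\epsilon)\le m\le\Gamma^2$. The number of policies is also $\Gamma^{O(J)}$. ∎

### C.2 Proof of Lemma B.2

For each sequence let $A^j=(\eta_1/R)^2I+\sum_{i<j}X^iX^{i\top}$. Suppose that in every round some sequence has $\|X^j\|_{(A^j)^{-1}}>1$. Then the product of the determinants at least doubles in every round, so
$$2^m\le(1+mR^4/\eta_1^2)^{4d^2H}.$$
This contradicts (1), because $mR^4/\eta_1^2\le\Gamma^{6J+10}\epsilon^{-2}$.

Hence in some round $j$ all these norms are at most $1$. The premise gives $\|Y\|_{A^j}^2\le\eta_1^2+(j-1)t'^2\le mt'^2$, and Cauchy–Schwarz completes the proof. ∎

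### C.3 Proof of Lemma B.3

*Termination.* The error $\mathcal E_h(\nu,\pi,w)$ has the form (6) at step $h_k$, with
$$F(s)=\mathbb E_\pi\big[(\hat\phi_h,\phi_h^*)(s_h,a_h)\mid s_{h_k}=s\big],\qquad y=\Big(w_h,\,-\int V_{h+1}^w\,d\mu_h^*\Big).$$
Here $X(F)$ depends only on $\pi$ and $h$, and $\|y\|_2\le B+B^2\le\Gamma$.

Suppose $m$ policies are added to $\Pi_k$. When $(\nu,w)$ triggers an addition, its true errors under all earlier policies are at most $2t_k$. By Lemma B.2, some addition has $|\mathcal E_h(\nu,\pi_w,w)|\le2\sqrt m\,t_k$ for all $h\in I_k$. Since $\pi_w$ is greedy, these errors telescope:
$$\mathbb E_\nu V^w_{h_k}=\sum_{h\in I_k}\mathcal E_h(\nu,\pi_w,w)\le2H\sqrt m\,t_k .$$
This contradicts (2). So fewer than $m$ policies are added, and $|\Pi_k|\le m$.

*Spanning.* We use induction on $k$. Write $\eta=\eta_k\ge\zeta$, and let $\nu\in\mathcal K_{h_k}$ be within $\eta$ of $\nu^\circ=\nu^\circ_{h_k}$. For $k=1$ the two measures are equal. Fix $b\in I_k$ and put
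$$y^\pi=\mathbb E_{\nu^\circ,\pi}\hat\phi_b(s_b,a_b),\qquad\Gamma_0=20BH\sqrt m=\Gamma/(3B).$$
We claim that
$$\|u\|_2\le1\ \text{ and }\ \max_{\pi\in\Pi_k}|\langle y^\pi,u\rangle|\le\eta\quad\Longrightarrow\quad\langle y^{\pi^\circ},u\rangle\le\Gamma_0\eta. \tag{7}$$

To prove this, set $Q_b=\langle\hat\phi_b,u\rangle$ and $V_h=\max_aQ_h$, with $Q_h=P_hV_{h+1}$ for $h_k\le h<b$. All these functions are bounded by $1$ in absolute value. Define $w_b=u$, $w_h=0$ for $h>b$, and $w_h=\int V_{h+1}d\hat\mu_h$ for $h<b$. Then $\|w_h\|_2\le B$, and $|Q_h^w-Q_h|\le f_h$ for $h\le b$.

For $h<b$ and any $\pi$,
$$|\mathcal E_h(\nu^\circ,\pi,w)|\le\mathbb E_{\nu^\circ,\pi}\big[f_h(s_h,a_h)+\max_af_{h+1}(s_{h+1},a)\big]\le2\zeta,$$
because choosing the maximizing action is itself a policy within the segment. At $h=b$ the error equals $\langle y^\pi,u\rangle$, and for $h>b$ it vanishes.

Replacing $\nu^\circ$ by $\nu$ and estimating adds at most $(2B+1)\eta$. Since $(2B+3)\eta\le t_k$, the pair $(\nu,w)$ meets the first condition of (2). The loop has ended, so it fails the second. Therefore
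$$\langle y^{\pi^\circ},u\rangle\le\mathbb E_{\nu^\circ}V_{h_k}\le\mathbb E_{\nu^\circ}V_{h_k}^w+\zeta\le4H\sqrt m\,t_k+(B+2)\eta\le\Gamma_0\eta,$$
which proves (7).

By homogeneity, every $u\in\mathbb R^d$ satisfies
$$\langle y^{\pi^\circ},u\rangle\le\Gamma_0\Big(\eta\|u\|_2+\max_{\pi\in\Pi_k}|\langle y^\pi,u\rangle|\Big).$$
The right side is the support function of the sum of a ball and a scaled absolute convex hull. By the separating hyperplane theorem,
$$y^{\pi^\circ}=\sum_{\pi\in\Pi_k}\gamma_\pi y^\pi+e,\qquad\|\gamma\|_1\le\Gamma_0,\quad\|e\|_2\le\Gamma_0\eta .$$

Propagate $\nu$ to step $b+1$ under each $\pi\in\Pi_k$, and combine the results with weights $\gamma_\pi$. Call the result $\nu'$. Its coefficients have total absolute value at most $\Gamma^{k-1}\Gamma_0$, so $\nu'\in\mathcal K_{b+1}$. We compare it with $\nu_{b+1}^\circ$ in four steps.

1. Replace the starting measure $\nu$ by $\nu^\circ$, at cost $\Gamma_0\eta$.
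2. Replace each propagated law by $\langle y^\pi,\hat\mu_b\rangle$, at cost $\Gamma_0\zeta$.
3. Add $\langle e,\hat\mu_b\rangle$, at cost $B\Gamma_0\eta$.
4. Replace $\langle y^{\pi^\circ},\hat\mu_b\rangle$ by $\nu_{b+1}^\circ$, at cost $\zeta$.

Thus $\|\nu'-\nu_{b+1}^\circ\|_1\le(B+3)\Gamma_0\eta\le\Gamma\eta=\eta_{k+1}$. Taking $b$ to be the last step of $I_k$ continues the induction. ∎

### C.4 Proof of Lemma B.4

The function
$$U(\vartheta)=\mathbb E_{\nu_h^\circ}\Big[\log\sum_ae^{\langle\bar\phi_h(s,a),\vartheta\rangle}-\langle\bar\phi_h(s,\pi^\circ),\vartheta\rangle\Big]$$
is smooth, convex and nonnegative, with $U(0)=\log K$. A minimizer of $U(\vartheta)+\eta\|\vartheta\|_2$ therefore has $\|\vartheta\|_2\le(\log K)/\eta$ and $\|\nabla U(\vartheta)\|_2\le\eta$. This gradient is the required difference of means. ∎

## D Proof of the Lower Bound and the Exchange Rate

### D.1 Proof of Theorem 4.3

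*States.* Let $q$ be a prime between $q_0=10H(M+2(N+1)^2)$ and $2q_0$. For each step $h$, draw an independent uniform polynomial $p_h$ over $\mathbb F_q$ of degree at most $N$. These polynomials are shared by all tasks.

Apart from $s_1$, a goal and a sink $\bot$, a state consists of a *label* in $\{0,\dots,K\}$ and a *tag* in $\mathbb F_q^2$. Its *status* $\beta$ at step $h$ is $1$ if the tag lies on the graph of $p_h$, and $0$ otherwise. Label $0$ is a gate, and label $i\ge1$ is corridor $i$. The state $s_1$ is a gate of status $0$. Whenever a transition specifies a label and a status, the tag is uniform among the tags of that status.

*Features.* The coordinates are indexed by $([K]\times\{0,1\})\cup\{\bot\}$.

- Action $a$ at a gate has feature $e_{(a,\beta)}$.
- Action $1$ in corridor $i$ has feature $e_{(i,\beta)}$.
- The goal has feature $e_{(1,0)}$.
- Every other state-action pair has feature $e_\bot$, which leads to the sink.

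*Tasks.* A task is a uniform password $z\in[K]^J$. The first $JL$ steps form $J$ blocks of length $L$. Before the last step of a block, $e_{(i,\beta)}$ leads to corridor $i$ with status $\beta$. At the last step of block $k$, it leads to a gate with status $\max\{\beta,\mathbf 1[i\ne z_k]\}$.

After block $J$, this gate is replaced by the goal if the new status is $0$, and by the sink otherwise. All later transitions lead to the sink. The only reward is $1$ at the goal at step $JL+1$.

Let $\Phi$ and $\Psi$ contain all the resulting maps. Then $|\Phi|\le Hq^{N+1}$ and $|\Psi|\le HKq^{N+1}$, which gives (5). The features are one-hot and each coordinate of $\mu$ is a probability law, so the conditions on the classes hold.

*Behavior.* The preferred action is $z_k$ at gate $k$, action $1$ in corridor $z_k$ of block $k$, and action $2$ elsewhere. Each other action has probability $1/\omega$.

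The preferred policy is optimal and has value $1$. The behavior policy follows it for the whole episode with probability at least $(1-1/(2H))^H\ge1/2$, so $C^*\le2$.

Reaching status $1$ requires a wrong gate action followed by $L-1$ further nonpreferred actions. Hence the source data contain a state of status $1$ with probability at most $MJK\omega^{-L}\le0.1$.

*The tags reveal nothing.* Count a run of the output policy as target episode $N+1$. Labels and statuses form a controlled Markov chain that does not depend on the polynomials. We keep this chain and change only how tags are drawn.

First make the tags of status $0$ uniform on all of $\mathbb F_q^2$. This changes the law of the experiment by at most $H(M+N+1)/q$ in total variation.

Now $p_h$ is used only to produce tags $(x,p_h(x))$ of status $1$, with $x$ fresh and uniform. If no source episode reaches status $1$, there are at most $N+1$ such tags at each step. Their first coordinates are distinct at every step, except with probability $H(N+1)^2/q$. The values of $p_h$ at $N+1$ distinct points are independent and uniform.

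By the choice of $q$, the experiment can therefore be coupled, with failure probability at most $0.2$, to a *blind* experiment in which all tags are independent and uniform.

*The blind experiment.* Here the source data are independent of the target's password. Until the goal is first reached, the learner sees what it would see if the last block always led to the sink. In that environment its actions are independent of $z$, and each episode tries at most one password. So the goal is reached with probability at most $(N+1)K^{-J}\le0.1$.

Hence $\mathbb EV^{\hat\pi}\le0.3$ on average over the polynomials, and so for some fixed choice of them. ∎

**Two consequences.** The proof is unchanged if the sources consist of one task per password and the target is uniform among them.

Also, let $\hat\phi$ treat every status as $0$, let $\hat\mu=\mu^*$, and use the blocks as segments, extending the last one to step $H$. The optimal policy enters each block with status $0$, so its local error is $\zeta=0$. This $\hat\phi$ does not depend on the polynomials. The case $M=0$ thus shows that order $K^J$ episodes are necessary in Theorem 4.1.

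### D.2 Proof of Corollary 4.4

*Upper bound.* Let $L=\lfloor\frac12\log_\omega M\rfloor$ and $J=\lceil H/L\rceil\le1+4H/\log_\omega M$. Note that $\log\Gamma=O(\log d)$.

If $\Gamma^J\le\ell$, Corollary 4.2 needs at most $\sqrt M\,(\ell\omega)^{O(1)}\log M\le M$ source episodes, and gives $\log N=O(J\log\Gamma)$.

If $\Gamma^J>\ell$, ignore the source data. A rank-$d$ MDP with a realizable finite model class can be solved to constant accuracy and confidence in $\mathrm{poly}(d,H,K,\ell)$ episodes (Cheng et al., 2023).

In both cases $\log(d+N^*)=O(\log d+\min\{\log\ell,\,J\log d\})$.

*Lower bound.* Let $L=\lceil\log_\omega(10KHM)\rceil\le5\log_\omega M$. If $L\ge H$, the claimed rate is $O(\log d)$ and there is nothing to prove.

Otherwise $J=\lfloor(H-1)/L\rfloor\ge H/(2L)$ and $\log M\le H\log\omega=d^{O(1)}$. A successful learner has expected value at least $0.81$ on the tasks of Theorem 4.3. So either $N^*+1>K^J/10$, or the size in (5) exceeds $\ell$. The first case gives $\log(d+N^*)\gtrsim H\log d/\log_\omega M$. The second gives $\log(d+N^*)\gtrsim\log\ell$. ∎

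## E Proof for Downstream Reward-Free RL

**Proof of Theorem 4.5(a).** Use the states, tags and features of Appendix D.1, and put $H'=H-L-1$. A task is a uniform pair $(g,z)\in[K]\times[K]^{H'}$, with $z$ indexed by the steps $L+1,\dots,H-1$.

The first $L$ steps form one block with password $g$, ending in a gate. At steps $L+1,\dots,H-1$, the feature $e_{(a,\beta)}$ leads to another gate with status $\beta\cdot\mathbf 1[a=z_h]$. After step $H-1$, the gate is replaced by the goal if the new status is $0$, and by the sink otherwise. The reward is $1$ for playing $z_h$ at a gate in each of these $H'$ steps, and $1$ at the goal at step $H$.

The optimal value is $H'+1$. An episode whose first action differs from $g$ earns at most $H'$, since it can reach the goal only by missing some $z_h$.

Define the behavior policy as before, with $z_h$ preferred in the new steps. The bounds on $C^*$, on the class sizes and on the coupling with the blind experiment are unchanged.

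In the blind experiment, suppose no exploration episode plays all of $z$. Then exploration looks exactly as it would if the new steps always led to the goal. In that environment the transcript is independent of $(g,z)$, so $z$ is played with probability at most $NK^{-H'}\le0.1$. The revealed reward depends only on $z$, so in that environment the output's first action is also independent of $g$.

In the real experiment, the first action therefore equals $g$ with probability at most $1/K+0.1+0.2\le0.8$. The expected suboptimality is at least $0.2$ on average over the polynomials, and hence for some fixed choice. ∎

**Proof of Theorem 4.5(b).** Explore with uniformly random actions. Once the reward is revealed, apply Lemma B.4 with $\eta=\epsilon/(8H^2\sqrt d)$.

The action-value function $Q_h^{\tilde\pi}$ is within $Hf_h$ of a linear function of $\bar\phi_h$ whose coefficient has norm at most $2H\sqrt d$. The performance difference identity gives
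$$V^{\pi^\circ}-V^{\tilde\pi}=\sum_h\mathbb E_{\nu_h^\circ}\big[Q_h^{\tilde\pi}(s,\pi^\circ)-Q_h^{\tilde\pi}(s,\tilde\pi)\big]\le H\big(2H\zeta+2H\sqrt d\,\eta\big)\le\epsilon/2 .$$

The softmax class has $H(d+1)$ bounded parameters, and trajectory importance weights are at most $K^H$. With the stated number of episodes, Hoeffding's inequality on a net estimates the values of all its members within $\epsilon/4$. The empirical maximizer is then within $\epsilon$ of $V^{\pi^\circ}$. ∎
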